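\documentclass[11pt]{article}
\usepackage{fullpage,amsmath,amssymb,amsthm,enumitem,natbib}
\newtheorem{thm}{Theorem}[section]
\newtheorem{prop}[thm]{Proposition}
\newtheorem{cor}[thm]{Corollary}
\newtheorem{lem}[thm]{Lemma}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\cB}{\mathcal{B}}
\newcommand{\cF}{\mathcal{F}}
\newcommand{\cL}{\mathcal{L}}
\newcommand{\Var}{\operatorname{Var}}

\title{\bf Energy Balancing Weights Are Doubly Robust:\\ Root-$n$ Estimation with Rough Outcome Models}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Energy balancing adjusts for confounding with nonnegative weights that need no model and no tuning parameter. Its root-$n$ guarantee, due to Huling and Mak, requires outcome regressions with $(p+1)/2$ derivatives, where $p$ is the number of covariates, and assumes a bound on the weights. This paper shows that, for the same estimator, smoothness of the design can replace smoothness of the outcome. Suppose that the outcome regressions have smoothness $\alpha>0$ and that the covariate densities of the two arms are positive, light-tailed and of smoothness $\beta$. For every odd $p$ and every $p\le 7$, we prove root-$n$ consistency and asymptotic normality whenever $\alpha+\beta>p/2$. Below this threshold no estimator is uniformly root-$n$ consistent. For even $p\ge8$ the result holds with $\beta$ capped at $3+2/p$, and appending a noise covariate removes the cap. Discontinuous regressions and propensity scores approaching zero or one are allowed, and nothing is assumed about the weights. An example shows that the bound on the weights cannot be dropped without some further condition on the design.
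\end{abstract}

\section{Introduction}

Treatment groups in an observational study usually differ in their covariates, and weighting is a standard way to make them comparable. The energy balancing weights (EBWs) of \citet{HM} minimize the energy distance between each weighted group and the full sample. They are chosen without the outcomes, so one set of weights can serve many outcomes and estimands. It is therefore important to know for which outcomes they remove confounding at the parametric rate.

The main theorem of \citet[Theorem 3.4 of the arXiv version]{HM} gives root-$n$ consistency for the average treatment effect (ATE) when the outcome regressions lie in the native space of the kernel $-|x|$. With $p$ covariates this means $(p+1)/2$ square-integrable derivatives. It excludes a jump in every dimension, and a kink such as $|x_1|$ once $p\ge2$. The theorem also assumes that no weight exceeds $Cn^{1/3}$. The root-$n$ results for penalized kernel balancing in \citet{WC}, \citet{Ka} and \citet{HMZ} likewise place the regression in the space being balanced, unless the estimator is augmented. The tuning-free matching estimator of \citet{HoM} needs $p/2$ derivatives of the regression.

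The estimation problem itself asks for less. If the regression has smoothness $\alpha$ and the design has smoothness $\beta$, the threshold for root-$n$ estimation is $\alpha+\beta=p/2$ \citep{R09}. For the ATE and related functionals it has been reached with higher-order influence functions \citep{R17} and with undersmoothed, cross-fitted estimators \citep{NR,McC}. Some weighting methods are known to be doubly robust without augmentation, including entropy balancing under parametric models \citep{ZP} and the weights implicit in series regression \citep{HD}. \citet{HMZ} anticipate that a smooth inverse propensity score can compensate for a rough regression in penalized kernel balancing. These arguments use weights that estimate the inverse propensity score, or a least-squares projection identity. EBWs have no penalty to drive them towards the inverse propensity score, and their sign constraints destroy the linear structure.

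We show that EBWs are nevertheless doubly robust. Up to a factor $n^{o(1)}$, their residual confounding is at most $n^{-(\alpha+\beta)/p}$ plus a term of smaller order than $n^{-1/2}$. They thus reach the optimal threshold without augmentation, sample splitting or knowledge of $\alpha$ and $\beta$. In even dimensions our proof can use only $3+2/p$ derivatives of the design, which affects the threshold only for $p\ge8$. Our conditions on the design are stronger than those of \citet{HM}, and we show that some strengthening is unavoidable.

Section 2 recalls the estimator. Section 3 gives the main theorem and two results on the need for its conditions. Section 4 treats even dimensions and treatment rules, and Section 5 lists what remains open. All proofs are in the Appendix.

\section{Distributional Balance and Energy Balancing Weights}

\subsection{Setup}

We observe independent copies $(Y_i,A_i,X_i)$, $i\le n$, of an outcome, a binary treatment and covariates in $\R^p$. We assume $Y=Y(A)$ and that the potential outcomes $Y(0),Y(1)$ are independent of $A$ given $X$. Write $\mu_a(x)$ and $\sigma_a^2(x)$ for the conditional mean and variance of $Y(a)$, and $\pi_a(x)=\PP(A=a\mid X=x)$. The target is $\tau=\E\{\mu_1(X)-\mu_0(X)\}$. When $X$ has density $f$, we put $\lambda_a=f\pi_a$ and call $(\lambda_0,\lambda_1)$ the design.

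We write $|\cdot|$ for the Euclidean norm, $B(x,r)$ for a closed ball, and $\Delta_t^k$ for the $k$th power of the difference $\Delta_tv=v(\cdot+t)-v$. The space $C^\beta$ consists of functions with bounded derivatives up to order $l=\lceil\beta\rceil-1$, those of order $l$ being H\"older with exponent $\beta-l$.

\subsection{The weights and the error of the weighted average}

Let $n_a$ be the size of arm $a$, let $F_n$ be the empirical law of all the $X_i$, and let $F_{n,a,\mathbf w}=n_a^{-1}\sum_{A_i=a}w_i\delta_{X_i}$. The energy distance is $\mathcal E(G,H)=-\iint|x-y|\,d(G-H)(x)\,d(G-H)(y)$. The EBWs $\mathbf w^e$ solve
\begin{equation}\label{ebw}
\min_{\mathbf w\ge0}\ \mathcal E(F_{n,1,\mathbf w},F_n)+\mathcal E(F_{n,0,\mathbf w},F_n)\quad\text{subject to}\quad\sum_{A_i=a}w_i=n_a,\quad a=0,1.
\end{equation}
An empty arm is left out. Put $W_i=nw_i^e/n_{A_i}$. The estimator is $\widehat\tau=n^{-1}\sum_i(2A_i-1)W_iY_i$. With $\varepsilon_i=Y_i-\mu_{A_i}(X_i)$,
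\begin{align}
\widehat\tau-\tau&=I_n+\frac1n\sum_i\{\mu_1(X_i)-\mu_0(X_i)-\tau\}+\frac1n\sum_i(2A_i-1)W_i\varepsilon_i,\label{dec}\\
I_n&=\int\mu_1\,d(F_{n,1,\mathbf w^e}-F_n)-\int\mu_0\,d(F_{n,0,\mathbf w^e}-F_n).\nonumber
\end{align}
The term $I_n$ is the residual confounding. The energy distance bounds it when the $\mu_a$ lie in the native space. Our task is to bound it when they do not.

\section{Double Robustness of Energy Balancing Weights}

\subsection{Asymptotic properties}

For $\beta>0$, define $\beta_*=\beta$ if $p$ is odd, and $\beta_*=\min(\beta,3+2/p)$ if $p$ is even.

\begin{thm}\label{main}
Let $\alpha\ge0$ and $\beta>0$. Suppose that, for some $c_0,C_0>0$, for $a=0,1$ and for all $r\ge1$:
\begin{enumerate}[label=\textup{(B\arabic*)}]
\item $0<f(x)\le C_0\exp(-|x|^{c_0})$ on $\R^p$, and $\|\log\lambda_a\|_{C^\beta(B(0,r))}\le C_0r^{C_0}$;
\item $\inf_x\pi_a(x)/f(x)^\epsilon>0$ for every $\epsilon>0$;
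\item $|\mu_a(x)|\le C_0(1+|x|)^{C_0}$, and $\int_{B(0,r)}|\Delta_t^{\lfloor\alpha\rfloor+1}\mu_a|\,dx\le C_0r^{C_0}|t|^\alpha$ for $|t|\le1$;
\item $\sigma_a^2(x)\le C_0$.
\end{enumerate}
Then the following hold.
\begin{enumerate}[label=\textup{(\roman*)}]
\item $\sup_n\E W_1^2<\infty$ and, with $\epsilon_0=\min\{1,\alpha/(p+1)\}/(8p+4)$,
\[
(\E I_n^2)^{1/2}\le n^{o(1)}\big(n^{-(\alpha+\beta_*)/p}+n^{-1/2-\epsilon_0}\big).
\]
\item If $\alpha>0$ and $\alpha+\beta_*>p/2$, then $\widehat\tau$ is root-$n$ consistent:
\[
n\,\E(\widehat\tau-\tau)^2=V_n+o(1)=O(1),\qquad V_n=\Var\{\mu_1(X)-\mu_0(X)\}+\E\{W_1^2\sigma^2_{A_1}(X_1)\}.
\]
\item If, in addition to the conditions of \textup{(ii)}, the $\sigma_a^2$ are bounded away from zero and $\E(|\varepsilon_1|^3\mid X_1,A_1)$ is bounded, then $(n/V_n)^{1/2}(\widehat\tau-\tau)\to N(0,1)$ in distribution.
\end{enumerate}
The bounds in \textup{(i)} and \textup{(ii)} are uniform over laws satisfying \textup{(B1)--(B4)} with given constants.
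\end{thm}

Condition (B4) is assumption (A3) of \citet{HM}. Their bound (A5) on the weights has no counterpart here. Condition (B3) replaces their native space assumption (A1), which implies (B3) with $\alpha=(p+1)/2$. Their outcome class is thus covered in every dimension and for every $\beta>0$.

Because (B3) measures smoothness in $L^1$, it covers much more. The indicator of a polyhedron has $\alpha=1$, and $|x_1|$ has $\alpha=2$. If $\beta_*>p/2$, any positive $\alpha$ suffices. In that case part (i) with $\alpha=0$ also gives the rate $n^{-1/2+o(1)}$ for \emph{all} measurable regressions of polynomial growth.

Conditions (B1) and (B2) are stronger than the moment assumption (A4) of \citet{HM}. They hold for every $\beta$ when the covariates are nondegenerate Gaussian and the propensity score is logistic with a linear index. For such a design the theorem covers outcome model A of their simulation study, a sum of terms $|x_j|$, in both of the dimensions $p=10$ and $p=25$ used there. That model violates (A1).

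\subsection{Necessity of the conditions}

The threshold $p/2$ cannot be lowered for any estimator. This is the lower bound of \citet{R09}. We repeat their construction in the Appendix only to check that it fits our classes.

\begin{prop}\label{lower}
Let $\alpha+\beta<p/2$. For suitable constants in \textup{(B1)--(B4)}, every estimator of $\tau$ has worst-case root mean squared error at least $cn^{-2(\alpha+\beta)/(p+2\alpha+2\beta)}$, which is of larger order than $n^{-1/2}$.
\end{prop}

Next, some condition on the design beyond (A4) is needed even for constant regressions.

\begin{prop}\label{counter}
There is a law with bounded covariates in $\R^2$, $\mu_a=0$, $\sigma_a^2=1$ and $\E\pi_a(X)^{-2}<\infty$ for $a=0,1$, under which $\limsup_n n\,\E(\widehat\tau-\tau)^2=\infty$. For any $C>0$, the same holds when the constraint $w_i\le Cn^{1/3}$ is added to \eqref{ebw}.
\end{prop}

This law satisfies (A1)--(A4) of \citet{HM}. Hence (A5) can neither be deleted from their theorem nor simply be enforced in the optimization.

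\subsection{Connection to an obstacle problem}

The kernel $-|x|$ is a fundamental solution of a multiple of $(-\Delta)^{(p+1)/2}$, and the optimality conditions of \eqref{ebw} form a discrete obstacle problem for this operator. We use this to show that each weight depends mainly on nearby observations. The operator is local for odd $p$ and has a polynomial tail for even $p$, which is the origin of $\beta_*$.

Locality and translation equivariance then show that the \emph{expected} imbalance has a density about as smooth as the design, however irregular the weights themselves are. This density also has very little low-frequency content. It is therefore nearly orthogonal to a rough regression, and this gives the exponent $\alpha+\beta_*$.

Deriving decay from a dense set of zeros is an idea from spline interpolation, going back to Matveev; see \citet{HNW}. Here the nodes that carry weight are random and are selected by the optimization, so we must first prove that they are dense. We do so with a Caccioppoli inequality and an iteration over scales, as in elliptic regularity theory.

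\section{Extensions and applications}

\subsection{Even dimensions}

The cap on $\beta$ can be avoided by changing the parity of $p$. Appending an independent standard normal covariate changes neither $\tau$ nor unconfoundedness, and it preserves (B1)--(B4) with new constants. Theorem \ref{main} in dimension $p+1$ gives the following.

\begin{cor}
Let $p$ be even, and assume \textup{(B1)--(B4)} with $\alpha>0$ and $\alpha+\beta>(p+1)/2$. Then parts \textup{(ii)} and \textup{(iii)} of Theorem \ref{main} hold for the EBWs computed after appending an independent standard normal covariate.
\end{cor}

\subsection{Values of treatment rules}

\citet{HM} also use EBWs for individualized treatment rules. The value $\E Y(d(X))$ of a fixed rule $d$ is estimated by $n^{-1}\sum_iW_iY_i1\{A_i=d(X_i)\}$. This is $\widehat\tau$ for the outcome $(2A-1)Y1\{A=d(X)\}$, whose regressions generally jump at the decision boundary and so lie outside the native space. If the $\mu_a$ are Lipschitz and $\{d=1\}$ is a finite union of polyhedra, these regressions satisfy (B3) with $\alpha=1$. Under (B1), (B2) and (B4), the value is then estimated at the root-$n$ rate as soon as $\beta_*>p/2-1$.

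\section{Discussion}

Energy balancing removes confounding for many functions that its objective does not control, provided the design is smooth. Several cases remain open. We have not reached the threshold $\alpha+\beta>p/2$ for the unmodified estimator in even dimensions $p\ge8$, and we do not know whether the cap reflects a real effect. At $\alpha=0$ we lose a factor $n^{o(1)}$. Discrete covariates and supports with a boundary are not covered. Finally, the optimality shown here concerns the smoothness threshold. We do not claim that $V_n$ attains the efficiency bound, or that the rate in part (i) is minimax below the threshold.

\appendix
\section{Technical Proofs}

\subsection{Theorem \ref{main}}

We first fix notation and then prove seven lemmas.

\paragraph{Conventions.}
Problem \eqref{ebw} separates over the arms, so we treat $a=1$. Write $\pi=\pi_1$, $\mu=\mu_1$, $w_i=A_iW_i$ and
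\[
\nu=\sum_i(w_i-1)\delta_{X_i},\qquad s=\frac{p+1}2,\qquad\delta=\frac1{8p+4}.
\]
Replace $\beta$ by $\beta_*$, and put $\beta_1=\min(\beta,1)$. Take $q=2p+1$ for even $p$, and $q\ge2p+1$ large for odd $p$, so that in both cases
\begin{equation}\label{q}
\max(\beta,1)\le(2q-p)/p.
\end{equation}

Let $D_n=\{f\ge n^{-50}\}$. By (B1) and (B2) there is $L_n=n^{o(1)}$, with $L_n\ge\log n$, that bounds $|x|$, $1/\pi_a(x)$ and $\|\log\lambda_a\|_{C^\beta(B(x,1))}$ for all $x\in D_n$. We write $u\prec v$ if $u\le L_n^Cv$ for a constant $C$. Throughout, $n$ is large. Choose $\rho=L_n^{-C}$ so that $\lambda_a(y)/\lambda_a(x)\in[1/2,2]$ whenever $x\in D_n$ and $|y-x|\le10\rho$. Put $\cB_c=\{f\ge cn^{-1/2-\delta}\}$.

Call a law of $(X,A)$ \emph{admissible} if it has densities lying between $\lambda_a/2$ and $2\lambda_a$ on $D_n$, gives $\{X\notin D_n\}$ probability at most $n^{-24}$, and has $\E|X|^4\le C$. Since $\int f^{1/2}\le C$, the law $P_h$ of $(X-h,A)$ is admissible for $|h|\le\rho$. An \emph{admissible sample} consists of $n$ independent draws from an admissible law, where the first draw may be replaced by a fixed point $(x,1)$ with $x\in D_n$. We put $\eta_i=A_i/\tilde\pi(X_i)-1$, with $\tilde\pi\ge\pi/4$ the propensity score of that law on $D_n$.

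We use Hoeffding's inequality in Hilbert space \citep{Pi}: a sum of independent centered vectors with norms at most $b_i$ has norm above $u$ with probability at most $2\exp(-u^2/2\sum b_i^2)$. We also use the Efron--Stein inequality \citep{ES}: the variance of a function of independent variables is at most half the sum of its mean squared changes when one variable is resampled.

\paragraph{Potentials.}
Let $\sigma$ be a finitely supported signed measure of total mass zero, and write $\sigma(\phi)=\int\phi\,d\sigma$. A \emph{potential} of $\sigma$ is a function $v=\text{const}-\int|\cdot-y|\,d\sigma(y)$. It is bounded and continuous, and $\cL v=\sigma$, where $\cL$ is a positive multiple of $(-\Delta)^s$. The quantity $\|\sigma\|^2=\sigma(v)$ equals $c\int|\hat\sigma(\xi)|^2|\xi|^{-2s}d\xi$ \citep{SR}, so $\|\cdot\|$ is a Hilbert norm.

Fix a smooth $0\le\zeta\le1$, equal to one on $B(0,1)$ and supported in $B(0,2)$. With $H^s$ the usual Sobolev space,
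\begin{equation}\label{pot}
|\sigma(\phi)|\le C\|\sigma\|\|\phi\|_{H^s},\quad|v(x)-v(y)|\le C\|\sigma\||x-y|^{1/2},\quad\|\zeta v\|_{H^s}\le C(\|\sigma\|+|v(0)|).
\end{equation}
The first two bounds are Cauchy--Schwarz. For the third, split $v(y)-v(0)=c\int(e^{i\xi\cdot y}-1)\hat\sigma(\xi)|\xi|^{-2s}d\xi$ at $|\xi|=1$. The low frequencies give a function whose derivatives are $O(\|\sigma\|)$ on $B(0,2)$. The high frequencies give a constant plus an $H^s$ function, both of size $O(\|\sigma\|)$.

Define
\[
M(v)=\|\zeta v\|_{H^s},\qquad T(v)=\|\zeta(\cdot/4)v\|_{H^s}+1\{p\text{ even}\}\int_{|y|>4}|v(y)||y|^{-2p-1}dy.
\]
Let $M(v;x,r)$ and $T(v;x,r)$ be these quantities for $v(x+r\,\cdot)/r$. This function is a potential of the image of $\sigma$ under $z\mapsto(z-x)/r$, which has norm $r^{-1/2}\|\sigma\|$. Since $H^s$ embeds in $C^{1/2}$,
\begin{equation}\label{crude}
c|v(x)|/r\le M(v;x,r)\le C\{r^{-1/2}\|\sigma\|+|v(x)|/r\}.
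\end{equation}

The weights minimize $\|\nu\|^2$, and are unique because the $X_i$ are almost surely distinct. The optimality conditions say that $\nu$ has a potential $g$ with
\begin{equation}\label{kkt}
g(X_i)\ge0\ \text{ if }A_i=1,\qquad w_ig(X_i)=0\ \text{ for all }i.
\end{equation}
Call $X_i$ \emph{active} if $w_i>0$. If no unit is treated, set $\nu=0$ and $g=0$.

The first lemma improves on the imbalance $\sqrt n$ left by inverse propensity weights.

\begin{lem}\label{global}
For an admissible sample, with probability at least $1-n^{-22}$:
\begin{enumerate}[label=\textup{(R1)}]
\item all $X_i$ lie in $D_n$, some unit is treated, and $\|\nu\|+\sup_{D_n}|g|\prec n^{1/2-2\delta}$.
\end{enumerate}
\end{lem}

\begin{proof}
Condition on covariates lying in $D_n$, so that $|\eta_i|\prec1$. Divide $\R^p$ into cubes of side $t=n^{-1/(2p+1)}$. The number of occupied cubes is $\prec t^{-p}$. For a cube $G$ with $n_G$ points and empirical law $F_G$, let $\eta_G=\sum_{X_i\in G}\eta_i$ and $\Xi_G=\sum_{X_i\in G}\eta_i(\delta_{X_i}-F_G)$. Call $G$ large if $n_G\ge L_n^C$, with $C$ large. We have $\|\delta_{X_i}-F_G\|\le Ct^{1/2}$ for $X_i\in G$. So with the required probability Hoeffding's inequality gives
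\[
|\eta_G|+\|\Xi_G\|\prec n_G^{1/2}\ \text{ for all }G,\qquad\Big\|\sum_{G\text{ large}}\Xi_G\Big\|\prec(nt)^{1/2}.
\]
A fixed first observation does not affect these bounds. Large cubes exist and have $|\eta_G|\le n_G/2$, so they contain treated units. As $g$ vanishes at an active point, \eqref{pot} gives $\sup_{D_n}|g|\prec\|\nu\|$.

By \eqref{kkt}, $0\le\sum_{X_i\in G}(1+\eta_i)g(X_i)=(n_G+\eta_G)F_G(g)+\Xi_G(g)$. For large $G$ it follows that
\[
-n_GF_G(g)\le\Xi_G(g)+2n_G^{-1}|\eta_G|\,\|\Xi_G\|\,\|\nu\|.
\]
For the other cubes, $|n_GF_G(g)|\prec\|\nu\|$. Hence $\|\nu\|^2=-\sum_ig(X_i)\prec\{(nt)^{1/2}+t^{-p}\}\|\nu\|$. Both terms in braces equal $n^{1/2-2\delta}$.
\end{proof}

The second lemma is a Caccioppoli inequality with a small constant.

\begin{lem}\label{cacc}
Let $v$ be a potential of $\sigma$.
\begin{enumerate}[label=\textup{(\alph*)}]
\item If $\phi\in H^s$ is supported in $B(0,3)$, then $|\sigma(\phi)|\le C\|\phi\|_{H^s}T(v)$.
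\item If each point of $B(0,2)$ is within $\theta\le1$ of a zero of $v$, then
\[
M(v)^2\le C_1\sigma(\zeta^2v)+C_2\theta^{1/(p+1)}M(v)T(v),
\]
where $C_1,C_2>0$ do not depend on $\theta$.
\end{enumerate}
\end{lem}

\begin{proof}
Let $v_1=\zeta(\cdot/4)v$. Off the support of $\phi$, the function $\cL\phi$ vanishes for odd $p$, and equals a constant times $\int\phi(z)|\cdot-z|^{-2p-1}dz$ for even $p$. Thus $\sigma(\phi)=\langle\cL v_1,\phi\rangle+O(T(v)\|\phi\|_2)$, which gives (a).

For (b), put $z=\zeta v=\zeta v_1$ and take $\phi=\zeta z$:
\[
\sigma(\zeta^2v)=\langle\cL z,z\rangle+\langle(\zeta\cL-\cL\zeta)v_1,z\rangle+O(T(v)\|z\|_2).
\]
The Fourier kernel of the commutator is bounded by $C|\hat\zeta(\xi-\xi')|(1+|\xi-\xi'|)^{2s}(1+|\xi'|)^{2s-1}$. By Young's inequality it maps $H^s$ to $H^{1-s}$. So the last two terms are $O(T(v)\|z\|_{H^{s-1}})$. Since $z$ is supported in $B(0,2)$, we have $\langle\cL z,z\rangle\ge cM(v)^2$. The zeros and the embedding in $C^{1/2}$ give $\|z\|_2\le C\theta^{1/2}M(v)$. Finally, $\|z\|_{H^{s-1}}\le\|z\|_2^{1/s}\|z\|_{H^s}^{1-1/s}\le C\theta^{1/(p+1)}M(v)$.
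\end{proof}

From now on $\theta$ is a constant, small enough for the proofs of Lemmas \ref{local} and \ref{stab}. The next lemma shows that active points are dense almost down to the spacing of the sample.

\begin{lem}\label{local}
Take an admissible sample, $x\in\cB_{1/2}$, a dyadic $r\le\rho$, and $N=nf(x)r^p$. Outside an event of probability $C\exp\{-c\pi(x)^2N^{1/2}\}$, property \textup{(R1)} implies that each point of $B(x,2r)$ is within $\theta r$ of an active point, and that
\[
T(g;x,r)+\sum_{|X_i-x|\le r}(w_i+1)\le CN.
\]
\end{lem}

\begin{proof}
We may assume that $\pi(x)^2N^{1/2}$ exceeds a large constant. For $j\in\mathbb Z$ let $r_j=2^{-j}$, $N_j=nf(x)r_j^p$, $M_j=M(g;x,r_j)$, $T_j=T(g;x,r_j)$ and $S_j=\sum_{i<j}M_i/N_i$. The first term of $T_j$ is at most $CM_{j-2}$. For $m=2^{j-i}\ge8$, the shell $m/2<|y|\le m$ contributes at most $CmM_i\cdot m^{-p-1}$ to the second. Hence
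\begin{equation}\label{tail}
T_j\le CN_jS_j.
\end{equation}

At each scale $r\le r_j\le\rho$, write $y_i=(X_i-x)/r_j$ and require three things: $B(0,2)$ contains at most $CN_j$ of the $y_i$; every ball of radius $\theta/2$ centered in $B(0,2)$ contains at least $cN_j$ of them; and
\[
\Big\|\sum_i\eta_i\zeta(y_i)\delta_{y_i}\Big\|_{H^{-s}}\le N_j^{3/4}.
\]
The counts follow from Chernoff's bound on a finite net. The last bound follows from Hoeffding's inequality given the covariates, since there are at most $CN_j$ nonzero terms, each of norm at most $C/\pi(x)$. The failure probabilities sum to $C\exp\{-c\pi(x)^2N^{1/2}\}$.

Let $\gamma=\delta/2$. We prove $S_j\le N_j^{-\gamma}$ by induction over these scales. At the largest one, \eqref{crude} and (R1) give $S_j\prec n^{1/2-2\delta}/\{nf(x)\}\prec n^{-\delta}$, which suffices as $N_j\le Cn$.

Suppose that the bound holds at $j$. Let $\phi=\zeta(2(\cdot-y)/\theta)$ with $|y|\le2$. By Lemma \ref{cacc}(a) and \eqref{tail}, $\sum_iw_i\phi(y_i)\ge cN_j-CN_j^{1-\gamma}>0$. So an active point, which is a zero of $g$, lies within $\theta r_j$ of $x+r_jy$. For $v=g(x+r_j\,\cdot)/r_j$, condition \eqref{kkt} gives
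\[
\sum_i(w_i-1)(\zeta^2v)(y_i)\le\sum_i\eta_i(\zeta^2v)(y_i)\le N_j^{3/4}M_j.
\]
Lemma \ref{cacc}(b) now yields
\[
M_j/N_j\le C_1N_j^{-1/4}+C\theta^{1/(p+1)}N_j^{-\gamma}\le(2^{p\gamma}-1)N_j^{-\gamma}.
\]
Here $C$ does not depend on $\theta$, and we chose $\theta$ small and then $N$ large. Thus $S_{j+1}\le N_{j+1}^{-\gamma}$, completing the induction.

At $r_j=r$ we have obtained the active points and the bound on $T$. The bound on the weights is Lemma \ref{cacc}(a) with $\phi=\zeta$.
\end{proof}

For $x\in\cB_1$, let $\ell(x)$ be the dyadic number with $L_n^8\le nf(x)\ell(x)^p<2^pL_n^8$. Then $c/n\le\ell(x)^p\prec n^{-1/2+\delta}$. Call a sample \emph{regular} if it satisfies (R1) and the following, with fixed implied constants.
\begin{enumerate}[label=(R\arabic*),start=2]
\item $\sum_{X_i\notin\cB_4}(w_i+1)\prec n^{1/2-\delta}$.
\item For all $x\in\cB_1$ and $|y-x|\le3\rho$, with $\ell=\ell(x)$: an active point lies within $\theta\ell$ of $y$, $M(g;y,\ell)\prec1$, and $\sum_{|X_i-y|\le\ell}(w_i+1)\prec1$.
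\end{enumerate}
A regular sample has $\max_iw_i\prec n^{1/2-\delta}$ and $\sum_i(1+w_i)^2\prec n$.

\begin{lem}\label{reg}
An admissible sample is regular with probability at least $1-n^{-20}$. Under the true law, $\sup_n\E w_1^2<\infty$.
\end{lem}

\begin{proof}
Mollify the indicator of $\cB_8$ at radius $\rho$. The result $\phi$ is one on $\cB_{16}$, vanishes off $\cB_4$, and has $\|\phi\|_{H^s}\prec1$. Since $D_n$ has volume $\prec1$, Chernoff's bound shows that $\prec n^{1/2-\delta}$ points lie outside $\cB_{16}$. Now (R2) follows from $\sum_iw_i(1-\phi)(X_i)=\sum_i(1-\phi)(X_i)-\nu(\phi)$ and \eqref{pot}.

For (R3), apply Lemma \ref{local} at every dyadic $r\le\rho$ and every $z\in\cB_{1/2}\cap(r/\sqrt p)\mathbb Z^p$ with $nf(z)r^p\ge L_n^8/2$. There are $\prec n$ such pairs, each with failure probability at most $C\exp(-c\log^2n)$. Pass to general $y$ by covering, using $M(g;y,r)\le CT(g;z,r)$ for $|y-z|\le r$.

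Finally, fix $(X_1,A_1)=(x,1)$ with $x\in\cB_1$. Lemma \ref{local} gives $\PP(w_1>CN)\le C\exp\{-c\pi(x)^2N^{1/2}\}+n^{-22}$ along a geometric sequence of values $N$ extending beyond $n^{1/4}$. As $w_1\le n$, its conditional second moment is at most $C\pi(x)^{-8}$. This is integrable against $f$ by (B1) and (B2). By (R2) and exchangeability, the event $X_1\notin\cB_1$ contributes $\prec n^{-2\delta}$ to $\E w_1^2$.
\end{proof}

We can now show that the weights are local. Put $\kappa(y)=(1+|y|)^{-q}$ and, for $x\in\cB_1$, $\kappa_x(z)=\kappa\{(z-x)/\ell(x)\}1\{|z-x|\le2\rho\}$.

\begin{lem}\label{stab}
Take two regular samples, the second marked by primes. Let $Z$ collect $X_j$ and $X_j'$ over the indices $j$ at which they differ. Put $\Gamma=\sqrt n$; if they differ at a single index $j$, we may instead put $\Gamma=1+w_j+w_j'$. For $x\in\cB_1$ and $\ell=\ell(x)$, let $U(x)=\sum_{z\in Z}\kappa_x(z)+\ell^p\Gamma$. Then
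\[
|g(x)-g'(x)|\prec\ell\,U(x).
\]
If $x=X_i$ is an observation common to both samples, then
\[
|w_i-w_i'|\prec J_i^{1/2}U(x),\qquad J_i=\min\{n^4,\max(1,\ell/d_i)\},
\]
where $d_i$ is the distance from $X_i$ to the nearest other common observation.
\end{lem}

\begin{proof}
Let $u=g-g'$. Condition \eqref{kkt} has two consequences at common observations. First, $(w_i-w_i')u(X_i)\le0$. Second, $u\le0$ at those active in the first sample and $u\ge0$ at those active in the second, so $u$ has a zero on any segment joining one of each.

We claim that $\|\nu-\nu'\|+\sup_{D_n}|u|\prec\Gamma$. For $\Gamma=\sqrt n$ this is (R1). Suppose that only index $j$ differs. Each sample has at least two active points, so $u$ has a zero in $B(0,L_n)$, and $\sup_{D_n}|u|\prec\|\nu-\nu'\|$. Also $\|\nu-\nu'\|^2=(\nu-\nu')(u)\le2\Gamma\sup_{D_n}|u|$. This proves the claim.

Let $m(y)=M(u;x+\ell y,\ell)$, a bounded function by \eqref{crude}. Writing $1$ as a multiple of $\int\zeta(\cdot-y)\,dy$ shows that $T(u;x+\ell y,\ell)\le C(\kappa*m)(y)$. Let $D$ be the set of $y$ with $|\ell y|\le\rho$ and $\operatorname{dist}(x+\ell y,Z)>3\ell$. For $y\in D$, (R3) and the two consequences above show that Lemma \ref{cacc}(b) applies at $x+\ell y$ with a nonpositive first term. Therefore
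\[
m\le m1_{D^c}+C\theta^{1/(p+1)}\kappa*m\quad\text{on }\R^p.
\]
Convolve with $\kappa$ and use $\kappa*\kappa\le C\kappa$. As $\theta$ is small, $\kappa*m\le2\kappa*(m1_{D^c})$.

For $|\ell y|\le\rho$, (R3) gives $m(y)\prec1$. For $|\ell y|>\rho$, the claim, \eqref{pot} and \eqref{crude} give $m(y)\prec\ell^{-1}\Gamma(1+|\ell y|)^{1/2}$. Integrating against $\kappa$ over $D^c$,
\[
T(u;x,\ell)\prec\sum_{z\in Z}\kappa_x(z)+\ell^{q-p-1}\Gamma\le U(x).
\]
This bounds $|u(x)|/\ell$.

It remains to bound $|w_i-w_i'|$. If $Z$ meets $B(x,\ell)$, then $U(x)\ge c$ and (R3) suffices. If $J_i=n^4$, then $J_i^{1/2}U(x)\ge cn$, which also suffices. Otherwise apply Lemma \ref{cacc}(a) at $(x,\ell)$ with $\phi=\zeta(4J_i\,\cdot)$. This function isolates $X_i$ and has $H^s$ norm at most $CJ_i^{1/2}$.
\end{proof}

Let $\bar J_i\ge J_i$ be the same quantity computed from all points of the first sample. Given $X_i\in\cB_1$, we have $\PP(\bar J_i>u)\prec u^{-p}$ for $u\ge1$. Since $\bar J_i\le n^4$, it follows that $\E(\bar J_i\mid X_i)\prec1$.

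\begin{lem}\label{var}
If $|\phi|\prec1$ and $\phi$ vanishes off $\cB_1$, then $\nu(\phi)$ and $\sum_iw_i^2\phi(X_i)$ both have variance $\prec1+n\int\phi^2dx$.
\end{lem}

\begin{proof}
Resample the first observation. Both statistics are $\prec n^2$, so irregular samples contribute negligibly to the Efron--Stein bound. When both samples are regular, (R3) shows that each statistic changes by $\prec|\phi(X_1)|+|\phi(X_1')|+\Theta$, where $\Theta=\sum_{i\ge2}|\phi(X_i)||w_i-w_i'|$. It suffices to show that $\Theta^2$ has expectation $\prec\int\phi^2$ on this event.

The counts in (R3) give $\sum_j\kappa_x(X_j)\prec1$ for $x\in\cB_1$. As $\ell(\cdot)$ varies by a bounded factor over distances $4\rho$, they also give $\sum_{X_i\in\cB_1}\kappa_{X_i}(z)\prec1$ for every $z$. Moreover $\sum_{X_i\in\cB_1}\ell(X_i)^p\prec1$, because the balls $B(X_i,\ell(X_i))$ overlap $\prec1$ times in a set of volume $\prec1$. By Lemma \ref{stab} and Cauchy--Schwarz,
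\[
\Theta^2\prec\sum_{i\ge2}\phi(X_i)^2J_i\big[\kappa_{X_i}(X_1)+\kappa_{X_i}(X_1')+\ell(X_i)^p\{(1+w_1)^2+(1+w_1')^2\}\big].
\]
By symmetry we need only treat the unprimed terms, on the event that the first sample is regular. Replace $J_i$ by $\bar J_i$ and average over the index that plays the role of $1$. The expectation is at most
\[
\frac1n\,\E\Big[1_{\rm regular}\sum_i\phi(X_i)^2\bar J_i\sum_j\{\kappa_{X_i}(X_j)+\ell(X_i)^p(1+w_j)^2\}\Big]\prec\int\phi^2(1+n\ell^p)f\prec\int\phi^2.\qedhere
\]
\end{proof}

The last lemma transfers the smoothness of the design to $\bar w(x)=\E(w_1\mid X_1=x,A_1=1)$ and $\bar g(x)=\E g(x)$. Put $t_0=n^{-\delta/s}$.

\begin{lem}\label{smooth}
For each integer $k\ge1$, all $x\in\cB_1$ and $|t|\le t_0$, with $\ell=\ell(x)$,
\[
|\Delta_t^k\bar w(x)|+\ell^{-1}|\Delta_t^k\bar g(x)|\prec|t|^{\min(k,\beta)}+\ell^p\sqrt n.
\]
\end{lem}

\begin{proof}
Lowering $\beta$, we may assume $\beta\le k$. Put $e=\ell^p\sqrt n$. Let $\Phi$ be either $g(x)/\ell$, or $w_1$ with the first observation fixed at $(x,1)$. Write $\E_h$ for expectation when the random observations have law $P_h$. By translation equivariance, $\E_h\Phi$ equals $\bar g(x+h)/\ell$ or $\bar w(x+h)$. So we must bound $\Delta_t^k\E_h\Phi$, where the difference is taken in $h$ at $h=0$.

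On regular samples $|\Phi|\prec1$. Under any admissible law $\E\Phi^4\prec n^9$, since $g$ is $2n$-Lipschitz and vanishes at a sample point. By Lemma \ref{reg}, the contributions of irregular samples below are therefore absorbed in $e$.

For dyadic $1\le R\le\rho/\ell$, let $\cF_R$ record which observations lie in $B(x,R\ell)$, and their values. Put $\Phi_R=\E_0(\Phi\mid\cF_R)$. We establish three estimates.

\emph{Step 1: localization.} Apply the Efron--Stein inequality conditionally on $\cF_R$, with the single-index form of Lemma \ref{stab}. The factor $J_1$, needed when $\Phi=w_1$, is $\cF_R$-measurable and has mean $\prec1$. On regular samples, the sum of $\kappa_x(X_j)^2$ over $|X_j-x|>R\ell$ is $\prec R^{p-2q}$, and $\ell^{2p}\sum_j(1+w_j)^2\prec e^2$. Each resampled sample is exchangeable with the original one. Hence
\begin{equation}\label{s1}
\{\E_0(\Phi-\Phi_R)^2\}^{1/2}\prec R^{p/2-q}+e.
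\end{equation}

\emph{Step 2: the remainder under a shift.} Let $|h|\le k|t|$. Let $Q$ be the law that equals $P_h$ on $B(x,R\ell)$ and is proportional to $P_0$ outside. The ball has probability $O(\rho^p)$, and the constant of proportionality differs from one by $\prec|t|^{\beta_1}$. So $Q$ is admissible, and $\E_h\Phi_R=\E_Q\Phi$. Couple $P_h$ and $Q$ maximally, one observation at a time. The two samples agree in the ball. Given $\cF_R$, the points of disagreement have intensity $\prec nf(x)|t|^{\beta_1}$ on the rest of $B(x,2\rho)$. Lemma \ref{stab} with $\Gamma=\sqrt n$ gives
\begin{equation}\label{s2}
|\E_h(\Phi-\Phi_R)|\prec|t|^{\beta_1}R^{p-q}+e.
\end{equation}

\emph{Step 3: the local likelihood ratio.} Let $\Pi_R(h)$ be the likelihood ratio on $\cF_R$ of the sample from $P_h$ to the sample from $P_0$. Put $\epsilon_R=L_n^{C_3}|t|^{\beta_1}R^{p/2}$ with $C_3$ large, and $\bar\beta=\max(\beta,1)$. We claim that
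\begin{equation}\label{s3}
\{\E_0(\Delta_t^k\Pi_R)^2\}^{1/2}\le C\epsilon_R^{\bar\beta}\qquad\text{if }\epsilon_R\le1.
\end{equation}
The ratio is a product of factors $1+\psi_h$, one for each random observation, with $\E_0\psi_h=0$. In the ball $\psi_h(y,a)=\lambda_a(y+h)/\lambda_a(y)-1$. Outside it $\psi_h$ is the constant that makes the mean zero. Consider the curve $H(u)=\sqrt n\,\psi_{ut}$ in $L^2(P_0)$, for $0\le u\le k$. Expanding the product into orthogonal terms gives
\[
\E_0(\Delta_t^k\Pi_R)^2\le\sum_{j\ge1}\frac1{j!}\big\|\Delta_1^k(H^{\otimes j})(0)\big\|^2.
\]
Let $l=\lceil\beta\rceil-1$. The ball has probability $\prec R^p/n$. So (B1) gives $\|H\|\le\epsilon_R$ and $\|H^{(i)}\|\le\epsilon_R^i$ for $1\le i\le l$, and the oscillation of $H^{(l)}$ on $[0,k]$ is at most $\epsilon_R^{\bar\beta}$. The $l$th derivative of $H^{\otimes j}$ is a sum of $j^l$ tensor products of total order $l$. Changing one factor at a time, and using $l+1\ge\bar\beta$, shows that each has oscillation at most $Cj\epsilon_R^{\bar\beta}$. As $k\ge l+1$, the $k$th difference of $H^{\otimes j}$ has norm at most $Cj^{l+1}\epsilon_R^{\bar\beta}$. Summing over $j$ proves \eqref{s3}.

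\emph{Conclusion.} Let $\bar R$ be the largest dyadic $R\le\rho/\ell$ with $\epsilon_R\le1$. Then $\bar R\ge1$, since $|t|\le t_0$. Write
\[
\Phi=\Phi_1+\sum_{2\le R\le\bar R}(\Phi_R-\Phi_{R/2})+(\Phi-\Phi_{\bar R}).
\]
For $\cF_R$-measurable $\Psi$ we have $\Delta_t^k\E_h\Psi=\E_0(\Psi\Delta_t^k\Pi_R)$. By \eqref{s1}, \eqref{s3} and $\E_0\Phi_1^2\prec1$, all terms but the last contribute
\[
\prec\sum_{R\le\bar R}(R^{p/2-q}+e)\,\epsilon_R^{\bar\beta}\prec|t|^\beta+e.
\]
Here we used $\beta_1\bar\beta=\beta$, condition \eqref{q}, and that there are $O(\log n)$ terms. For the last term use \eqref{s2}. If $2\bar R>\rho/\ell$, then $\bar R^{p-q}\prec\ell^{p+1}\le e$. Otherwise $\bar R^{-p/2}\prec|t|^{\beta_1}$, so $|t|^{\beta_1}\bar R^{p-q}\prec|t|^{\beta_1(2q-p)/p}\le|t|^\beta$ by \eqref{q}.
\end{proof}

\begin{proof}[Proof of Theorem \ref{main}]
(i) The bound on $\E W_1^2$ is Lemma \ref{reg}, applied to each arm. The treated arm contributes $\nu(\mu)/n$ to $I_n$, unless it is empty. Irregular samples are negligible, by Cauchy--Schwarz and $\E\mu(X)^4\le C$. We may therefore set $\mu$ to zero outside $B(0,2L_n)$, so that $|\mu|\prec1$.

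\emph{Frequency decomposition.} Let $K$ be an even Schwartz function with $\hat K=1$ on $B(0,1)$ and $\hat K=0$ off $B(0,2)$. Write $K_t=t^{-p}K(\cdot/t)$, and likewise for other kernels. Put $\chi=K_{1/2}-K$. Choose an even Schwartz function $\tilde\chi$ with spectrum in the annulus $1/2\le|\xi|\le5$ and with $\tilde\chi*\chi=\chi$.

For any $k$, a Schwartz function with spectrum in this annulus can be written as
\begin{equation}\label{rep}
\sum_{j=1}^p\Delta_{e_j}^k\chi^{(j)},
\end{equation}
where the $e_j$ are the coordinate vectors and the $\chi^{(j)}$ are Schwartz functions. To see this, split its transform smoothly into pieces on which $c\le|\xi_j|\le5$, and divide by $(e^{i\xi_j}-1)^k$. Hence (B3) gives
\begin{equation}\label{mu}
\int_{\cB_1}\big(|\chi_t*\mu|+|\tilde\chi_t*\mu|\big)\prec t^\alpha,\qquad0<t\le t_0.
\end{equation}
The truncation of $\mu$ is harmless here, because the kernels decay rapidly.

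\emph{Low frequencies and variance.} By \eqref{pot} and (R1), $|\nu(K_{t_0}*\mu)|\prec t_0^{-s}n^{1/2-2\delta}=n^{1/2-\delta}$. Let $\phi=\mu-K_{t_0}*\mu$. By (R2), $|\nu(\phi1_{\cB_1^c})|\prec n^{1/2-\delta}$. Also $\int_{\cB_1}\phi^2\prec t_0^\alpha$. This is trivial for $\alpha=0$, and follows for $\alpha>0$ by summing \eqref{mu} over $t=2^{-j}t_0$. By Lemma \ref{var},
\begin{equation}\label{fluct}
n^{-1}\big[\E\{\nu(\mu)-\E\nu(\phi)\}^2\big]^{1/2}\prec n^{-1/2}(n^{-\delta}+t_0^{\alpha/2})\prec n^{-1/2-\epsilon_0}.
\end{equation}

\emph{The expected imbalance.} The measure $\E\nu/n$ has density
\[
b=\lambda_1\bar w-f+\PP(A=0)^{n-1}\lambda_0,
\]
where the last term accounts for an empty arm. Moreover $nb=\cL\bar g$ as distributions. Take $k=\lceil\beta\rceil$. Near $x\in\cB_1$ we have $|\Delta_h^i\lambda_a|\prec f(x)|h|^{\min(i,\beta)}$. Also $\bar w(x)\prec1$ and $1\le nf\ell^p\prec1$. So Lemma \ref{smooth} and the product rule for differences give, on $\cB_1$ and for $|h|\le t_0$,
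\[
|\Delta_h^kb|\prec f|h|^\beta+n^{-1/2},\qquad n^{-1}|\Delta_h^k\bar g|\prec\ell^{p+1}(f|h|^\beta+n^{-1/2}).
\]
Apply \eqref{rep} to $\chi$ and to $\cL\chi$, noting that $\chi_t*b=n^{-1}t^{-p-1}(\cL\chi)_t*\bar g$. For $x\in\cB_2$ and $t\le t_0$, the two bounds give
\begin{equation}\label{key}
|\chi_t*b(x)|\prec f(x)\,t^\beta\min\{1,(\ell(x)/t)^{p+1}\}+n^{-1/2}.
\end{equation}
Indeed $B(x,\rho)\subset\cB_1$. The parts of the convolutions outside this ball are smaller than any power of $n$, since $t/\rho\le n^{-c}$, $|b|\le Cn$ and $|\bar g(y)|\le Cn^2(1+|y|)$. In the same way, (R2) gives $\int_{\cB_4^c}|b|\prec n^{-1/2-\delta}$, and hence $\int_{\cB_2^c}|\chi_t*b|\prec n^{-1/2-\delta}$.

For the highest frequencies a crude bound suffices. Since $\nu/n$ has total variation at most two, equivariance gives $\|\Delta_hb\|_1\le2n\|P_h-P_0\|_1\prec n|h|^{\beta_1}+n^{-23}$. Choose $t_1=2^{-j}t_0$ of order $n^{-2/\beta_1}$. Then $\|b-K_{t_1}*b\|_1\prec n^{-1}$.

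Now write
\[
\frac{\E\nu(\phi)}n=\sum_{t=t_0,t_0/2,\dots,2t_1}\int(\tilde\chi_t*\mu)(\chi_t*b)+\int\mu\,(b-K_{t_1}*b).
\]
Let $\omega=\min(\alpha+\beta,p)$. On $\cB_2$,
\[
f\,t^{\alpha+\beta}\min\{1,(\ell/t)^{p+1}\}\le f\ell^\omega\prec f^{1-\omega/p}n^{-\omega/p}\prec n^{-\omega/p}.
\]
By \eqref{mu} and \eqref{key}, each of the $O(\log n)$ summands is $\prec n^{-\omega/p}+t_0^\alpha n^{-1/2}+n^{-1/2-\delta}$ in absolute value. With \eqref{fluct}, and the same argument for the control arm, this proves (i).

(ii) By (i), $\E I_n^2=o(1/n)$. The other two terms of \eqref{dec} are centered and uncorrelated, and their variances add to $V_n/n$. The sequence $V_n$ is bounded by (i), (B1), (B3) and (B4).

(iii) Let $\Sigma_n=n^{-1}\sum_iW_i^2\sigma_{A_i}^2(X_i)$. The terms with $X_i\in\cB_1$ have total variance $\prec1/n$ by Lemma \ref{var}. The others have total mean $\prec n^{-2\delta}$ by (R2). So $\Sigma_n-\E\Sigma_n\to0$ in probability. When the sample is regular for both arms, $n^{-3/2}\sum_iW_i^3\prec n^{-\delta}$. By Lyapunov's bound, the characteristic function of $n^{-1/2}\sum_i(2A_i-1)W_i\varepsilon_i$, given covariates and treatments, is $\exp(-u^2\E\Sigma_n/2)+o_P(1)$. The second term of \eqref{dec} depends only on the covariates and obeys the ordinary central limit theorem. Hence $\sqrt n(\widehat\tau-\tau)$ has characteristic function $\exp(-u^2V_n/2)+o(1)$. As $\E W_1\to2$, the bounded sequence $V_n$ stays away from zero. The claim follows by passing to subsequences along which $V_n$ converges.
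\end{proof}

\subsection{Proposition \ref{lower}}

\begin{proof}
Fix a smooth positive density $f_0$ that is constant on $[0,1]^p$ and proportional to a Gaussian density outside a ball. Take a nonzero $\phi\in C_c^\infty((0,1)^p)$ with $\int\phi=0$ and $|\phi|\le1/2$. Divide the cube into cells of side $t$, let $\phi_j$ be $\phi$ rescaled to cell $j$, and let $\psi=\sum_j\omega_j\phi_j$ with independent random signs $\omega_j$. Let the outcomes take values $\pm1$, and put
\[
\lambda_1=f_0/2,\qquad\lambda_0=f_0(1+t^\beta\psi)/2,\qquad\mu_0=0,\qquad\mu_1=\pm t^\alpha\psi.
\]
Conditions (B1)--(B4) hold uniformly in $t$ and the signs. The two choices of $\mu_1$ give $\tau=\pm ct^{\alpha+\beta}$.

Take a Poisson number of observations with mean $2n$, so that the cells are independent. In cell $j$ let $U_\pm=\prod_{A_i=0}\{1\pm t^\beta\phi_j(X_i)\}$ and $V_\pm=\prod_{A_i=1}\{1\pm t^\alpha Y_i\phi_j(X_i)\}$. Relative to $\psi=0$, the two mixtures have likelihoods $(U_+V_\pm+U_-V_\mp)/2$. With $N$ points in the cell, both are at least $2^{-N}$. Their difference $(U_+-U_-)(V_+-V_-)/2$ is at most $C^Nt^{\alpha+\beta}1\{N\ge2\}$ in absolute value. If $nt^p\le1$, the total squared Hellinger distance is therefore at most $Ct^{-p}(nt^p)^2t^{2\alpha+2\beta}$.

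Let $t$ be a small multiple of $n^{-2/(p+2\alpha+2\beta)}$ with $1/t$ an integer. Then $nt^p\le1$ and the distance is small. The Poisson sample has at least $n$ points with probability tending to one. Le Cam's two-hypothesis bound now gives error at least $ct^{\alpha+\beta}$.
\end{proof}

\subsection{Proposition \ref{counter}}

\begin{proof}
The law of $X$ consists of disjoint blocks $k=1,2,\dots$, with the remaining mass at the origin. Set $\gamma_1=1/10$. Given $\gamma_k$ and the earlier blocks, choose $n=n(k)$ large and then $r_k$ small, and set $\gamma_{k+1}=\min\{\gamma_k/2,1/(100n)\}$. Let $M=\lceil\log^2n\rceil$ and $K=\lfloor\gamma_kn/M\rfloor$.

In coordinates centered at $(1/k,0)$ with unit length $r_k$, block $k$ has an atom at $(0,1)$ and $K$ columns. The atom has mass $M^2/n$ and $\pi_1=1/(10M^2)$. Column $j$ has mass $M/n$, spread equally over $n^3$ points of $\{j/K\}\times[0,n^{-3}]$. On the columns and at the origin, $\pi_1=1/2$. The atom contributes $100M^6/n\le2^{-k}$ to $\E\pi_1^{-2}$, so the moment condition holds.

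Call the origin and the points of earlier blocks \emph{old}. In a sample of size $n(k)$, the following hold together with probability at least $1/2$:
\begin{itemize}
\item no later block is sampled, and each old point has at least $c_kn$ treated units, with $c_k>0$ independent of $n$;
\item the atom of block $k$ has between $M^2/2$ and $2M^2$ units, none treated;
\item each column has between $3M/4$ and $2M$ units, at distinct points, and at least $M/4$ of them are treated.
\end{itemize}
Work on this event, with $w_i$ and $\nu$ as before, for any minimizer. One may match the old points exactly and spread the rest of the weight evenly over the treated units of block $k$. These weights are bounded independently of $n$, so they are feasible with or without the cap. Thus $\|\nu\|^2\le Cn^2r_k$. By \eqref{pot}, we can choose $r_k$ so small that the total variation of $\nu$ on the old points is at most one. The total weights $m_j$ of the columns then satisfy $\sum_jm_j\ge KM/2$.

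Consider the vertical derivative of a potential of $\nu$ along column $j$. The atom contributes at most $-M^2/3$. The old points and the other columns contribute at most $2$, and the column itself at most $m_j+2M$.

If $m_j\le M^2/4$, the potential is thus strictly decreasing up the column, and moving weight upwards lowers the objective. So at most one weight in the column is positive and below the cap, which is at least $M$ (or infinite). Hence, summing over the column,
\[
\sum w_i^2\ge Mm_j/8-M^2/256.
\]
If $m_j>M^2/4$, the same bound follows from $\sum w_i^2\ge m_j^2/(2M)$. Adding over the columns gives $\sum_iw_i^2\ge KM^2/20$. Therefore
\[
n\,\E(\widehat\tau-\tau)^2=n^{-1}\E\sum_iW_i^2\ge\gamma_kM/80,
\]
which exceeds $k$ when $n(k)$ is large enough.
\end{proof}

\end{document}
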